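# Optimal rates and saturation of local averaging plug-in classification rules under a margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study classifiers that threshold an average of the labels, with nonnegative weights computed from the feature vectors alone. The a posteriori probability has Hölder smoothness $p$, a margin condition with exponent $\alpha$ holds, and the feature vector has an arbitrary distribution on $[0,1]^d$. Rules of this kind were known to reach the minimax rate $n^{-p(1+\alpha)/((2+\alpha)p+d)}$ for $p\le1$. We construct one that reaches it for every $p<p^*$, where $p^*=3$ for $d\le3$ and $p^*=2d/(d-1)$ for $d\ge4$. At $p=p^*$ it loses at most a logarithmic factor. If $d\le 3$ or $\alpha\ge1/2$, the threshold is sharp: no local averaging rule can improve the exponent by using smoothness beyond $p^*$. We also find the sharp threshold below which a single rule is optimal for all $\alpha$.

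*Key words and phrases:* classification, local averaging, margin condition, minimax rate, plug-in classifiers, saturation.

## 1 Introduction

Consider a random pair $(X,Y)$ in $\mathbb R^d\times\{0,1\}$ and a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ of independent copies of it. Write $m(x)=\mathbf P\{Y=1\mid X=x\}$. The probability of error is minimized by the Bayes rule $f^*(x)=1_{\{m(x)>1/2\}}$. A rule $f_n$ built from the sample is judged by its excess risk

$$\mathcal E(f_n)=\mathbf P\{f_n(X)\ne Y\}-\mathbf P\{f^*(X)\ne Y\}=\mathbf E\big\{|2m(X)-1|\,1_{\{f_n(X)\ne f^*(X)\}}\big\}\tag{1}$$

(cf. Devroye, Györfi and Lugosi (1996), Theorem 2.2).

By a *local averaging rule* we mean a plug-in classifier

$$f_n(x)=1_{\{m_n(x)>1/2\}},\qquad m_n(x)=\sum_{i=1}^nW_i(x)\,Y_i,\tag{2}$$

whose weights $W_i(x)\ge0$ are measurable functions of $x,X_1,\dots,X_n$. Kernel, partitioning and nearest neighbor rules are the standard examples. We ask how fast (1) can tend to zero for such rules when $m$ is $(p,C)$-smooth, a margin condition with exponent $\alpha$ holds (Mammen and Tsybakov (1999)), and $X$ is only assumed to be bounded.

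Plugging in a regression estimate with optimal $L_2$ error gives

$$\mathcal E(f_n)\le c_1\, n^{-\frac{2p(1+\alpha)}{(2p+d)(2+\alpha)}}\tag{3}$$

(cf. Audibert and Tsybakov (2007), Lemma 5.2). For $p\le1$, Kohler and Krzyżak (2007) proved

$$\mathcal E(f_n)\le c_2\, n^{-\frac{p(1+\alpha)}{(3+\alpha)p+d}}\tag{4}$$

for kernel and partitioning rules, and the same bound up to a logarithmic factor for nearest neighbor rules. The minimax rate over all classifiers is

$$n^{-\kappa(p,\alpha)},\qquad\kappa(p,\alpha)=\frac{p(1+\alpha)}{(2+\alpha)p+d}.\tag{5}$$

This is due to Audibert and Tsybakov (2007, Section 4), whose classifier minimizes the empirical risk over an exponentially large net. Kpotufe and Martinet (2021) showed that for $p\le1$ the nearest neighbor rule attains (5), apart from a logarithmic factor in a boundary case. To our knowledge this is the best earlier result for local averaging rules under these assumptions.

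Other refinements use more information on the distribution of $X$, through density or tail conditions or through smoothness relative to that distribution. See Chaudhuri and Dasgupta (2014), Gadat, Klein and Marteau (2016), Döring, Györfi and Walk (2018), Csáji et al. (2024) and Györfi, Kroll and Walk (2026). The results of Samworth (2012) and Cannings, Berrett and Samworth (2020) exploit second derivatives, but they require a smooth density.

In this paper we attain (5) by local averaging, for an arbitrary bounded $X$, for all $p$ below

$$p^*=\begin{cases}3&\text{if }d\le3,\\ 2d/(d-1)&\text{if }d\ge4.\end{cases}$$

Note that $p^*>2$, although nonnegative weights cannot cancel the second order term of the bias. The reason is that this term changes the decision only near the level set $\{m=1/2\}$, and that set is thin wherever the derivatives of $m$ are large. For $d\le3$ or $\alpha\ge1/2$ we show that $p^*$ cannot be increased. We also show that for $d\ge2$ kernel and nearest neighbor rules fail to attain (5) as soon as $p>d/(d-1)$. Section 2 states the results and Section 3 contains the proofs.

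## 2 Main results

We fix constants $\bar c,C>0$. For $p>0$ and $\alpha\ge0$, let $\mathcal P(p,\alpha)$ be the class of distributions of $(X,Y)$ with the following properties.

**(A1)** For all $\delta>0$,
$$\mathbf E\big\{|m(X)-\tfrac12|\,1_{\{|m(X)-1/2|\le\delta\}}\big\}\le\bar c\,\delta^{1+\alpha}.$$

**(A2)** $X\in[0,1]^d$ almost surely.

**(A3)** The function $m:[0,1]^d\to[0,1]$ is $(p,C)$-smooth. That is, with $q$ the largest integer less than $p$, it is $q$ times continuously differentiable, and its partial derivatives of order $q$ are Hölder continuous with exponent $p-q$ and constant $C$.

For $p\le1$ these are the assumptions under which (4) was proved. Norms are Euclidean norms for vectors and operator norms for matrices. Constants $c,c_1,c_2,\dots$ are positive and depend only on $d,p,\alpha,C,\bar c$.

Our rule averages over points that are close to $x$ and whose barycenter is very close to $x$. For $1\le k\le n$ let $\Delta_k=\{w\in[0,1/k]^n:\sum_iw_i=1\}$, and put

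$$F_x(w)=\sum_{i=1}^nw_i\|X_i-x\|^2+2\Big\|\sum_{i=1}^nw_i(X_i-x)\Big\|,\qquad\beta_k(x)=\min_{w\in\Delta_k}F_x(w).$$

Given an integer $1\le k_n\le n$, let $\hat k(x)$ be the largest $k\le k_n$ with
$$k\,\beta_k(x)^p\le1,$$
and let $\hat k(x)=1$ if there is no such $k$. Let $W(x)$ be the minimizer of $F_x$ over $\Delta_{\hat k(x)}$ that has the smallest norm. We call (2) with these weights the *centered neighbor rule* with parameters $(p,k_n)$.

The weights are found by convex programming. They are measurable, since the minimizer of smallest norm is the limit as $t\downarrow0$ of the unique minimizers of $F_x(w)+t\|w\|^2$. Permuting the sample permutes the weights accordingly.

**Theorem 1.** *Assume (A1), (A2) and (A3).*

*(a) If $0<p<p^*$, the centered neighbor rule with parameters $p$ and $k_n=\lceil n^{2p/((2+\alpha)p+d)}\rceil$ satisfies*
$$\mathcal E(f_n)\le c_3\,n^{-\frac{p(1+\alpha)}{(2+\alpha)p+d}}.$$

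*(b) If $p\ge p^*$ and $n\ge3$, the centered neighbor rule with parameters $p^*$ and $k_n=\lceil(n/\log n)^{2p^*/((2+\alpha)p^*+d)}\rceil$ satisfies*
$$\mathcal E(f_n)\le c_4\Big(\frac{\log n}{n}\Big)^{\kappa(p^*,\alpha)}.$$

The next theorem limits what any choice of weights can achieve.

**Theorem 2.** *Let $p>0$, and suppose that $d\le3$ or $\alpha\ge1/2$. Then, for all $n$, every local averaging rule satisfies*
$$\sup_{\mathcal P(p,\alpha)}\mathcal E(f_n)\ge c_5\,n^{-\kappa(p^*,\alpha)}.$$
*With $3$ in place of $p^*$, the bound holds for all $d$ and $\alpha$.*

The choice of $k_n$ in Theorem 1 depends on $\alpha$. Whether this can be avoided is decided by a second threshold. Let
$$p^{**}=\frac{5-d+\sqrt{(d-5)^2+16d}}{4}$$
be the positive root of $2p^2+(d-5)p=2d$. It satisfies $2<p^{**}<p^*$.

**Theorem 3.** *(a) If $0<p<p^{**}$, the centered neighbor rule with parameters $p$ and $k_n=n$ satisfies, for every $\alpha\ge0$,*
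$$\sup_{\mathcal P(p,\alpha)}\mathcal E(f_n)\le c_6\,n^{-\kappa(p,\alpha)}.$$

*(b) If $p>p^{**}$, there are $\alpha_1\in(0,1)$ and $\xi>0$ such that, for all $n$, every local averaging rule satisfies*
$$\max_{\alpha\in\{\alpha_1,1\}}\ n^{\kappa(p,\alpha)}\sup_{\mathcal P(p,\alpha)}\mathcal E(f_n)\ge c_7\,n^{\xi}.$$

Finally, call a local averaging rule *monotone* if $\|X_i-x\|<\|X_j-x\|$ implies $W_i(x)\ge W_j(x)$. Nearest neighbor rules are monotone, and so are kernel rules whose kernel is a nonincreasing function of the norm. This remains true if the number of neighbors or the bandwidth depends on $x,X_1,\dots,X_n$.

**Theorem 4.** *Let $d\ge2$ and $p>0$. For all sufficiently large $n$, every monotone local averaging rule satisfies*
$$\sup_{\mathcal P(p,\alpha)}\mathcal E(f_n)\ge c_8\,n^{-\frac{1+\alpha}{1+\alpha+d}}=c_8\,n^{-\kappa(d/(d-1),\,\alpha)}.$$

**Remark 1.** Let $d\le3$ or $\alpha\ge1/2$. By Theorems 1 and 2 and the minimax lower bound (5), the best exponent of a local averaging rule is $\kappa(\min\{p,p^*\},\alpha)$ for every $p>0$.

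For example, take $d=3$, $\alpha=1$ and $p=3$. The bound (4), applied with smoothness one, gives $n^{-2/7}$, and the result of Kpotufe and Martinet gives $n^{-1/3}$. By Theorem 4, no monotone rule can beat $n^{-2/5}$. The general plug-in bound (3) gives $n^{-4/9}$. Theorem 1 gives $(\log n/n)^{1/2}$, and the minimax rate is $n^{-1/2}$.

**Remark 2.** We do not know whether the logarithm in Theorem 1(b) is necessary, and Theorem 3 leaves out $p=p^{**}$. For $d\ge4$ and $\alpha<1/2$, our results only place the saturation point in $[2d/(d-1),3]$.

**Remark 3.** Nonnegative weights with barycenter near $x$ are not new. Minimizing $\sum_i w_i\|X_i-x\|^2$ subject to exact centering gives Delaunay interpolation (Rajan (1994)). Related constructions are the nearest centroid neighbors used by Sánchez, Pla and Ferri (1997) and the maximum entropy weights of Gupta, Gray and Olshen (2006) and Arroyo and Ortiz (2006). The criterion closest to $F_x$ is that of Abadie and L'Hour (2021). The description of nearest neighbors through $\Delta_k$ appears in Chazal, Cohen-Steiner and Mérigot (2011). Anava and Levy (2016) choose the number of neighbors by balancing bounds on bias and variance.

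Our proofs use the symmetrization idea of Stone (1977) and a local scale function in the manner of Fefferman and Phong (1978). The main steps are the packing bound in Lemma 2 and its combination with a level set estimate in Lemma 4.

## 3 Proofs

The constant $c$ may change from line to line. It may also depend on the auxiliary parameters $b,\nu,\gamma$ introduced below.

### 3.1 Proof of Theorem 1

Under (A3), all derivatives of $m$ of order at most $q$ are bounded by a constant. Indeed, each Taylor polynomial of $m$ of degree $q$ is bounded by a constant on the cube, and hence so are its coefficients. In part (b), $m$ is therefore $(p^*,c)$-smooth, and we may assume $p\le p^*$ throughout.

Put
$$\eta=m-\tfrac12,\qquad B(x)=\sum_iW_i(x)\big(m(X_i)-m(x)\big),\qquad r(x)=\beta_{\hat k(x)}(x)^{1/2}.$$
Since $F_x\le d+2\sqrt d$, the definition of $\hat k$ gives
$$r(x)\le c\,\hat k(x)^{-1/(2p)}.\tag{6}$$

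**Step 1: Geometry of the weights.** We first show that the weights are carried by the nearest neighbors of a shifted center.

**Lemma 1.** *Let $x,X_1,\dots,X_n\in[0,1]^d$, and let $w$ minimize $F_x$ over $\Delta_k$. There are $u\in\mathbb R^d$ and $0\le D\le1+\sqrt d$ such that*

*(i) $\|X_i-u\|<D$ for fewer than $k$ indices $i$;*

*(ii) $\beta_k(x)\le D^2-\|x-u\|^2$;*

*(iii) $\|X_i-x\|\le2D$ whenever $w_i>0$.*

*Proof.* For $w'\in\Delta_k$ and $\|v\|\le1$ let
$$\Phi(w',v)=\sum_iw_i'\big(\|X_i-x\|^2-2\langle v,X_i-x\rangle\big)=\sum_iw_i'\|X_i-x-v\|^2-\|v\|^2.$$
This function is affine in each argument, and $F_x(w')=\max_v\Phi(w',v)$. By the minimax theorem there is a $v$ with $\min_{w'}\Phi(w',v)=\beta_k(x)$. For this $v$,
$$\beta_k(x)\le\Phi(w,v)\le F_x(w)=\beta_k(x).$$
Thus, with $u=x+v$, the vector $w$ minimizes $\sum_iw'_i\|X_i-u\|^2$ over $\Delta_k$.

Let $D$ be the $k$-th smallest of the distances $\|X_i-u\|$. Then (i) holds. Suppose a point at distance greater than $D$ from $u$ had positive weight. Then one of the $k$ nearest points would have weight below $1/k$, and moving weight to it would decrease the sum. So $w_i>0$ implies $\|X_i-u\|\le D$. This gives (ii). In particular $\|x-u\|\le D$, which gives (iii). $\square$

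Put $X_{n+1}=X$. By *the $i$-th problem* we mean the construction of Section 2 with query point $X_i$ and sample $(X_j)_{j\le n+1,\,j\ne i}$. If $\varphi\ge0$ is symmetric in the sample, exchangeability gives
$$\mathbf E\,\varphi(X;X_1,\dots,X_n)=\frac1{n+1}\,\mathbf E\sum_{i=1}^{n+1}\varphi\big(X_i;(X_j)_{j\ne i}\big).\tag{7}$$
We will bound such sums for every fixed configuration of points. Let $Q=[-1-\sqrt d,\,2+\sqrt d]^d$.

**Lemma 2.** *Let $I\subseteq\{1,\dots,n+1\}$. For each $i\in I$ choose an integer $k(i)\le K$, and suppose that $r_i=\beta_{k(i)}(X_i)^{1/2}$, computed in the $i$-th problem, is positive. Let $u_i,D_i$ be given by Lemma 1 for that problem, and put*
$$T_i=\{z\in\mathbb R^d:\|z-X_i\|+\|z-u_i\|<D_i\}.$$
*Then $r_i\le D_i$, $T_i\subseteq Q$, and*
$$\operatorname{vol}(T_i)\ge c\,D_i\,r_i^{d-1},\qquad\sum_{i\in I}1_{T_i}\le K.$$

*Proof.* The first two claims follow from Lemma 1. The set $T_i$ is an ellipsoid with foci $X_i$ and $u_i$. One semi-axis equals $D_i/2$. The other $d-1$ equal $\frac12(D_i^2-\|X_i-u_i\|^2)^{1/2}$, which is at least $r_i/2$ by (ii). This proves the volume bound.

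Fix $z$. Among the indices $j\in I$ with $z\in T_j$, let $i$ maximize $\|X_j-z\|$. For every such $j$,
$$\|X_j-u_i\|\le\|X_j-z\|+\|z-u_i\|\le\|X_i-z\|+\|z-u_i\|<D_i.$$
By (i), at most $k(i)\le K$ indices have this property, counting $i$ itself. $\square$

Let $K\le k_n$ be a positive integer. If $\hat k(x)<K$, then $\beta_K(x)>K^{-1/p}$. Apply Lemma 2, with $k(i)=K$, to the set $I$ of problems in which $\hat k<K$. It gives $|I|\,K^{-d/(2p)}\le cK$. By (7),
$$\mathbf P\{\hat k(X)<K\}\le c\,K^{1+d/(2p)}/n.\tag{8}$$

**Step 2: The stochastic error.** We omit the argument $X$ from $\eta$, $B$ and $\hat k$. If $f_n(X)\ne f^*(X)$ and $|\eta|>2|B|$, then
$$\Big|\sum_iW_i(X)\big(Y_i-m(X_i)\big)\Big|\ge|\eta|/2.$$
Since $\sum_iW_i(X)^2\le1/\hat k$, Hoeffding's inequality bounds the probability of the last event, given $X,X_1,\dots,X_n$, by $2e^{-\hat k\eta^2/2}$.

Fix a positive integer $k^*\le k_n$ and put $\tilde k=\min\{\hat k,k^*\}$. For any constant $c_0$, the indicator of $\{|\eta|\le c_0\tilde k^{-1/2}\}$ is at most $e^{c_0^2/2}e^{-\tilde k\eta^2/2}$. Hence (1) yields
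$$\mathcal E(f_n)\le c\,\mathbf E\big\{|\eta|e^{-\tilde k\eta^2/2}\big\}+2\,\mathbf E\big\{|\eta|\,1_{\{c_0\tilde k^{-1/2}<|\eta|\le2|B|\}}\big\}.\tag{9}$$

Let $\delta=(k^*)^{-1/2}$. Splitting the range of $|\eta|$ at the points $2^j\delta$ and using (A1), we get
$$\mathbf E\big\{|\eta|e^{-k^*\eta^2/2}\big\}\le\bar c\,\delta^{1+\alpha}\Big(1+\sum_{j\ge1}2^{j(1+\alpha)}\exp(-2^{2j-3})\Big)\le c\,\delta^{1+\alpha}.$$
On $\{\hat k<k^*\}$ we use $|\eta|e^{-\hat k\eta^2/2}\le\hat k^{-1/2}$. Here and below, sums over $K$ run through $1,2,4,8,\dots$. By (8), this event contributes at most
$$\sum_{K<k^*}K^{-1/2}\,\mathbf P\big\{\hat k<\min\{2K,k^*\}\big\}\le c\,(k^*)^{(p+d)/(2p)}/n.$$
So the first term in (9) is at most $c\,\Psi(k^*)$, where
$$\Psi(k)=k^{-(1+\alpha)/2}+k^{(p+d)/(2p)}/n.$$

If $p\le1$, Jensen's inequality gives $|B(x)|\le C\,r(x)^p$. If $1<p\le2$, a first order Taylor expansion and Jensen's inequality give $|B(x)|\le c\,(r(x)^2+r(x)^p)\le c\,r(x)^p$. In both cases (6) shows that the second term in (9) vanishes when $c_0$ is large. Thus
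$$\mathcal E(f_n)\le c\,\Psi(k^*)\qquad(p\le2).\tag{10}$$

For $p>2$ we take $c_0=2$ and obtain
$$\mathcal E(f_n)\le c\,\Psi(k^*)+2\sum_{K\le k_n}\Gamma\big(\min\{K,k^*\},K\big),\tag{11}$$
where
$$\Gamma(J,K)=\mathbf E\big\{|\eta|\,1_{\{K\le\hat k<2K,\ J^{-1/2}<|\eta|\le2|B|\}}\big\}.$$

**Step 3: A level set estimate.** In Steps 3 and 4 let $2<p\le3$. By Whitney's extension theorem (Stein (1970), Chapter VI, Theorem 4), $\eta$ extends to $\mathbb R^d$ with its Hölder norm of order $p$ increased by at most a constant factor. Dividing the extension by a constant gives a function $g$ with
$$\|\nabla g\|\le1,\qquad\|\nabla^2g\|\le1,\qquad\|\nabla^2g(x)-\nabla^2g(z)\|\le\|x-z\|^{p-2}.$$
Define
$$\rho(x)=\max\big\{\|\nabla g(x)\|^{1/(p-1)},\ \|\nabla^2g(x)\|^{1/(p-2)}\big\}\in[0,1].$$
If $0<l\le1$ and $\|z-x\|\le l\rho(x)$, then
$$\|\nabla^2g(z)-\nabla^2g(x)\|\le l^{p-2}\rho(x)^{p-2},\qquad\|\nabla g(z)-\nabla g(x)\|\le2l\rho(x)^{p-1}.\tag{12}$$
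For a sufficiently small constant $l$ it follows that
$$\rho(x)/2\le\rho(z)\le2\rho(x)\qquad\text{whenever }\|z-x\|\le l\rho(x).\tag{13}$$

**Lemma 3.** *For every $\delta>0$, the set*
$$Z_\delta=\big\{z\in Q:\ \rho(z)>0,\ \ |g(z)|\le\delta\rho(z)\|\nabla g(z)\|+\delta^2\rho(z)^p\big\}$$
*has volume at most $c\,\delta$.*

*Proof.* There are $a\in(0,1]$ and a finite set of unit vectors, both depending only on $d$, with the following property. For every vector $v$ and every symmetric matrix $H$, some $e$ in the set satisfies
$$|\langle v,e\rangle|\ge a\|v\|\quad\text{and}\quad|e^THe|\ge a\|H\|.\tag{14}$$
To see this, it suffices to consider $\|v\|=\|H\|=1$. The polynomial $e\mapsto\langle v,e\rangle\,e^THe$ is not identically zero, so it is nonzero at some unit vector. At that vector it stays bounded away from zero for nearby pairs $(v,H)$. Compactness gives the claim, since both factors are at most one in modulus.

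Let $Z^e$ be the set of $z\in Z_\delta$ for which (14) holds with $v=\nabla g(z)$ and $H=\nabla^2g(z)$. It suffices to bound the volume of each $Z^e$. Decrease $l$ so that $l^{p-2}\le a/2$ and $2l\le a/2$. Fix $z_0\in Z^e$, put $\rho_0=\rho(z_0)$, and let
$$\phi(t)=\rho_0^{-p}\,g(z_0+t\rho_0e),\qquad|t|\le l.$$
By (14), $\max\{|\phi'(0)|,|\phi''(0)|\}\ge a$. By (12), $|\phi''|\le2$, and either $|\phi'|\ge a/2$ on all of $[-l,l]$ or $|\phi''|\ge a/2$ on all of $[-l,l]$. In both cases $\phi$ has at most two zeros, and $\{|\phi'|\le y\}$ has length at most $4y/a$ for every $y>0$.

Put $\tau=3\delta/a$ and suppose that $z_0+t\rho_0e\in Z^e$. By (13) and (14),
$$|\phi(t)|\le\tau|\phi'(t)|+\tau^2.$$
Suppose in addition that $|\phi'(t)|>16\tau$ and $|t|\le l-4\tau$. Then $|\phi(t)|\le2\tau|\phi'(t)|$, and $|\phi'|\ge|\phi'(t)|/2$ on $[t-4\tau,t+4\tau]$. So $\phi$ has a zero in this interval.

Hence every $t\in[-l,l]$ with $z_0+t\rho_0e\in Z^e$ satisfies $|\phi'(t)|\le16\tau$, or lies within $4\tau$ of an endpoint or of a zero of $\phi$. These $t$ have total length at most $64\tau/a+8\tau+16\tau\le c\,\delta$.

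Now fix a line parallel to $e$. We have shown that each point of $Z^e$ on this line is the center of an open interval of length at most $2$, of which $Z^e$ occupies a proportion at most $c\,\delta$. Any compact subset of $Z^e$ on the line is covered by finitely many of these intervals. In a minimal subcover no point is covered more than twice, so the lengths sum to at most $2(\operatorname{diam}Q+2)$. Thus $Z^e$ meets the line in a set of length at most $c\,\delta$. Fubini's theorem completes the proof. $\square$

**Step 4: Errors caused by the bias.**

**Lemma 4.** *Let $b\ge0$, and suppose that*
$$\theta=\theta(b)=3-p-\tfrac12(p-2)\max\{d+b-3,\,0\}$$
*is positive. Then, for $1\le J\le K$,*
$$\Gamma(J,K)\le c\,\frac{J^{(p+d)/(2p)}}{n}\Big(\frac KJ\Big)^{1-b/(2p)}.$$
*If $\theta=0$, the same bound holds with an additional factor $\log(2J)$.*

*Proof.* Let $I$ be the set of $i\le n+1$ such that, in the $i$-th problem,
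$$K\le\hat k(X_i)<2K\quad\text{and}\quad J^{-1/2}<|\eta(X_i)|\le2|B(X_i)|.$$
For $i\in I$ take $k(i)=\hat k(X_i)$ and $r_i=r(X_i)$ from that problem, and let $u_i,D_i$ be given by Lemma 1. Since $B(X_i)\ne0$, we have $r_i>0$. So Lemma 2 applies, with $2K$ in place of $K$. Put
$$h=J^{-1/(2p)},\qquad R_i=\max\{\rho(X_i),D_i\},\qquad\lambda_i=\frac{R_i}{D_i},\qquad s_i=\frac{R_i}h,\qquad t_i=\frac{r_i}h.$$

Taylor's formula gives
$$|g(y)-g(x)-\langle\nabla g(x),y-x\rangle|\le\tfrac12\big(\rho(x)^{p-2}+\|y-x\|^{p-2}\big)\|y-x\|^2.$$
Average this over the sample points $y$, using the weights at $x=X_i$. By Lemma 1(iii), the bound $\|\nabla g\|\le\rho^{p-2}$ and the definition of $F_x$, we obtain
$$h^p<|\eta(X_i)|\le2|B(X_i)|\le c\,R_i^{p-2}r_i^2.\tag{15}$$
From (6) and (15),
$$t_i\le c\,(J/K)^{1/(2p)},\qquad t_i^{-1}\le c\,s_i^{(p-2)/2},\qquad\lambda_i\le s_i/t_i\le c\,s_i^{p/2}\le c\,J^{1/4}.\tag{16}$$

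By (15) and Lemma 2,
$$\frac{|\eta(X_i)|}{\operatorname{vol}(T_i)}\le c\,\frac{R_i^{p-2}r_i^{3-d}}{D_i}=c\,h^{p-d}\,\lambda_i\,s_i^{p-3}\,t_i^{b}\,t_i^{3-d-b}.$$
We bound $t_i^b$ by the first inequality in (16). We bound $t_i^{3-d-b}$ by the first inequality if $d+b\le3$, and by the second otherwise. Together with the third inequality this gives
$$\frac{|\eta(X_i)|}{\operatorname{vol}(T_i)}\le c\,h^{p-d}\Big(\frac JK\Big)^{b/(2p)}\lambda_i\,s_i^{-\theta}\le c\,h^{p-d}\Big(\frac JK\Big)^{b/(2p)}\lambda_i^{1-2\theta/p}.$$
Here $0<1-2\theta/p\le1$. Let $\Lambda(z)=\max\{\lambda_i:i\in I,\ z\in T_i\}$, with $\max\emptyset=0$. Integrate the last bound over $T_i$ and sum over $i$. No point lies in more than $2K$ of the sets $T_i$, so
$$\sum_{i\in I}|\eta(X_i)|\le c\,K\,h^{p-d}\Big(\frac JK\Big)^{b/(2p)}\int_Q\Lambda(z)^{1-2\theta/p}\,dz.\tag{17}$$

We claim that
$$\operatorname{vol}\{\Lambda>\lambda\}\le c/\lambda\qquad\text{for all }\lambda>0.\tag{18}$$
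Since $Q$ is bounded, we may assume $\lambda\ge1/l$. Let $z\in T_i$ with $\lambda_i>\lambda$. Then $R_i=\rho(X_i)$ and $\|z-X_i\|<D_i<l\rho(X_i)$. Expand $g$ around $z$, and use (12), (15) and $r_i\le D_i$:
$$|g(z)|\le|g(X_i)|+D_i\|\nabla g(z)\|+R_i^{p-2}D_i^2\le D_i\|\nabla g(z)\|+c\,R_i^{p-2}D_i^2.$$
We have $D_i\le R_i/\lambda$, and $R_i\le2\rho(z)$ by (13). Hence $z\in Z_{c/\lambda}$, and Lemma 3 proves (18).

If $\theta>0$, then (18) and the boundedness of $Q$ show that the integral in (17) is at most a constant. If $\theta=0$, the integral is at most $c\log(2J)$, because $\Lambda\le cJ^{1/4}$ by (16). Finally, $Kh^{p-d}=(K/J)\,J^{(p+d)/(2p)}$, and the lemma follows from (7). $\square$

**Step 5: Conclusion.** Take $k^*=k_n$ and $b=0$. We have $\theta(0)=3-p$ for $d\le3$ and $\theta(0)=1-(p-2)(d-1)/2$ for $d\ge4$. So $\theta(0)>0$ for $2<p<p^*$, and $\theta(0)=0$ for $p=p^*$.

For $p<p^*$ we get $\mathcal E(f_n)\le c\,\Psi(k_n)$. This is (10) if $p\le2$. If $p>2$, it follows from (11) and Lemma 4 with $J=K$ by summing a geometric series. For $p=p^*$ the same argument gives
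$$\mathcal E(f_n)\le c\Big(k_n^{-(1+\alpha)/2}+k_n^{(p+d)/(2p)}\,\frac{\log n}n\Big).$$
Inserting the stated values of $k_n$ proves both parts. $\square$

### 3.2 Proof of Theorem 2

In the lower bounds we fix the distribution of $X$ and a function $\eta$, and compare the two models $m=\frac12+\eta$ and $m=\frac12-\eta$.

**Lemma 5.** *Fix $x,X_1,\dots,X_n$, and let $W=W(x)$ be the weight vector of a local averaging rule. Suppose that $|\eta|\le1/4$, $\eta(x)>0$ and*
$$\sum_iW_i\,\eta(X_i)\le\|W\|/16.\tag{19}$$
*Then the conditional probabilities of $\{f_n(x)\ne f^*(x)\}$ in the two models add up to at least $1/48$.*

*Proof.* Put $S=\sum_iW_i(Y_i-\frac12)$ and $\tau=(1-\sum_iW_i)/2$, so that $f_n(x)=1_{\{S>\tau\}}$. Changing the model replaces the law of $S$ by that of $-S$. With probabilities taken in the first model, the sum in question is therefore
$$\mathbf P\{S\le\tau\}+\mathbf P\{S<-\tau\}\ge\mathbf P\{S\le0\}.$$

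We may assume $W\ne0$. Let $Z=S-\mathbf ES$ and $\sigma^2=\mathbf EZ^2$. The variances $v_i$ of the $Y_i$ are at least $3/16$. Hence $\sigma^2\ge3\|W\|^2/16$ and
$$\mathbf EZ^4=3\sigma^4+\sum_iW_i^4v_i(1-6v_i)\le3\sigma^4.$$
Hölder's inequality gives $\mathbf E|Z|\ge\sigma/\sqrt3$. With $y=\sigma/(4\sqrt3)$, the Cauchy–Schwarz inequality then yields
$$2y\le\mathbf E\max\{-Z,0\}\le y+\sigma\,\mathbf P\{Z<-y\}^{1/2}.$$
Thus $\mathbf P\{Z<-y\}\ge1/48$. By (19), $\mathbf ES\le\|W\|/16\le y$, and the claim follows. $\square$

The next lemma concerns a design on a grid. A rule that mostly uses the observations at $x$ cannot detect a weak, nearly constant signal. A rule that mostly uses other grid points is misled by curvature.

**Lemma 6.** *Let $p>0$, $\nu\ge2$, $\gamma\ge0$ and $L=\lfloor n^{1/(d+2\nu+\gamma)}\rfloor$. Every local averaging rule satisfies at least one of*
$$\sup_{\mathcal P(p,\,\gamma/\nu)}\mathcal E(f_n)\ge c\,L^{-\nu-\gamma},\qquad\qquad\sup_{\mathcal P(p,\,(1+\gamma)/2)}\mathcal E(f_n)\ge c\,L^{-3-\gamma}.$$
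*If $\nu=2$, it satisfies the second inequality.*

*Proof.* Let $r=1/(2L)$ and $G=\{\frac12+jr:j=0,\dots,L-1\}$. Let $X$ take each value in $G^d$ with probability $\pi=\zeta L^{2\nu}/n$, where $\zeta\in(0,1]$ is a constant chosen below. Put the remaining mass at the origin. The mass $M=L^d\pi$ of the grid satisfies
$$2^{-(d+2\nu+\gamma)}\zeta L^{-\gamma}\le M\le\zeta L^{-\gamma}.$$
Write $z^{(j)}$ for the coordinates of $z$. For $1\le j\le d$ and $a\in G$ define
$$\eta_0(z)=\epsilon L^{-\nu}z^{(1)},\qquad\eta_{j,a}(z)=\epsilon\,z^{(1)}\Big(\frac{r^2}{2d}-(z^{(j)}-a)^2\Big).$$
These polynomials have degree at most three, have coefficients $O(\epsilon)$, and vanish at the origin. Fix a constant $\epsilon\le1/100$ so small that (A3) holds in all the corresponding models.

We check (A1), with constants $c$ that do not depend on $\zeta$. On $G^d$ we have $\eta_0\ge\epsilon L^{-\nu}/2$. So $\mathbf P\{0<|\eta_0(X)|\le\delta\}$ vanishes unless $L^{-\nu}\le2\delta/\epsilon$, and in that case it is at most $M\le c\,\zeta\delta^{\gamma/\nu}$. On $G^d$ we also have
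$$|\eta_{j,a}(z)|\ge\frac{\epsilon}{4d}\max\{r^2,(z^{(j)}-a)^2\}.$$
So $\mathbf P\{0<|\eta_{j,a}(X)|\le\delta\}$ vanishes unless $r\le c\sqrt\delta$, and in that case it is at most $cM\sqrt\delta\le c\,\zeta\delta^{(1+\gamma)/2}$. For a small constant $\zeta$, the models $\frac12\pm\eta_0$ therefore belong to $\mathcal P(p,\gamma/\nu)$, and the models $\frac12\pm\eta_{j,a}$ belong to $\mathcal P(p,(1+\gamma)/2)$.

Fix $x\in G^d$. Let $U$ be the total weight of the observations at $x$, and $V$ that of the observations in $G^d\setminus\{x\}$. By Markov's inequality, with probability at least $1/2$ there are at most $2L^{2\nu}$ observations at $x$. On this event $U\le\sqrt2L^\nu\|W\|$. Since the weights are nonnegative,
$$\sum_{j=1}^d\sum_iW_i\,\eta_{j,x^{(j)}}(X_i)=\epsilon\sum_iW_iX_i^{(1)}\Big(\frac{r^2}2-\|X_i-x\|^2\Big)\le\epsilon r^2\Big(\frac U2-\frac V4\Big).$$
If $V\ge2U$ or $\nu=2$, the right side is at most $\|W\|/16$. Then (19) holds for one of the functions $\eta_{j,x^{(j)}}$. If $V<2U$, then (19) holds for $\eta_0$, because
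$$\sum_iW_i\,\eta_0(X_i)\le3\epsilon L^{-\nu}U\le\|W\|/16.$$

Let $P^\pm(\eta,x)$ be the sum of the probabilities of $\{f_n(x)\ne f^*(x)\}$ in the two models $\frac12\pm\eta$. Let $\mathcal E^\pm(\eta)$ be the sum of the two excess risks. Lemma 5 gives
$$P^\pm(\eta_0,x)+\sum_{j=1}^dP^\pm(\eta_{j,x^{(j)}},x)\ge1/96.$$
By (1), $\mathcal E^\pm(\eta)=2\pi\sum_{x\in G^d}|\eta(x)|P^\pm(\eta,x)$. Multiplying the last display by $\pi$ and summing over $x$, we obtain
$$L^\nu\mathcal E^\pm(\eta_0)+L^2\sum_{j=1}^d\sum_{a\in G}\mathcal E^\pm(\eta_{j,a})\ge c\,L^{-\gamma}.$$
If $\nu=2$, the terms with $\eta_0$ can be omitted from both displays. The double sum has $dL$ terms, so the lemma follows. $\square$

To prove Theorem 2, note that $\mathcal P(p,\alpha')\subseteq\mathcal P(p,\alpha)$ for $\alpha'\ge\alpha$, since it suffices to check (A1) for $\delta\le1$. Apply Lemma 6 with $\nu=3$ and $\gamma=3\alpha$. Both classes in the lemma are contained in $\mathcal P(p,\alpha)$, so
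$$\sup_{\mathcal P(p,\alpha)}\mathcal E(f_n)\ge c\,L^{-3(1+\alpha)}\ge c\,n^{-\kappa(3,\alpha)}.$$
If $d\ge4$ and $\alpha\ge1/2$, apply it with $\nu=2$ and $\gamma=2\alpha-1$. This gives the lower bound
$$c\,n^{-2(1+\alpha)/(d+3+2\alpha)}=c\,n^{-\kappa(2d/(d-1),\,\alpha)}.\qquad\square$$

### 3.3 Proof of Theorem 3

(a) Steps 1 to 4 of Section 3.1 hold for every $k_n$. Take $k_n=n$ and $k^*=\lceil n^{2p/((2+\alpha)p+d)}\rceil$, so that $\Psi(k^*)\le c\,n^{-\kappa(p,\alpha)}$. For $p\le2$ the assertion is (10).

For $2<p<p^{**}$ we have
$$2\theta(2p)=2d-(d-5)p-2p^2>0.$$
So we can fix $b>2p$ with $\theta(b)>0$. By Lemma 4, the sum in (11) is at most
$$\frac cn\sum_{K\le k^*}K^{(p+d)/(2p)}+\frac cn\,(k^*)^{(p+d)/(2p)}\sum_{K>k^*}\Big(\frac K{k^*}\Big)^{1-b/(2p)}.$$
Both series are geometric, and the total is at most $c\,\Psi(k^*)$.

(b) Since $p>p^{**}$, we have $d+2p+1>6+2d/p$. Choose $\nu\in(2,p)$ with $d+2\nu+1>6+2d/p$, and put $\alpha_1=1/\nu$. By Lemma 6 with $\gamma=1$,
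$$\sup_{\mathcal P(p,\alpha_1)}\mathcal E(f_n)\ge c\,n^{-\kappa(\nu,\alpha_1)}\qquad\text{or}\qquad\sup_{\mathcal P(p,1)}\mathcal E(f_n)\ge c\,n^{-4/(d+2\nu+1)}.$$
Now $\kappa(\nu,\alpha_1)<\kappa(p,\alpha_1)$, and $4/(d+2\nu+1)<4/(6+2d/p)=\kappa(p,1)$. Take $\xi$ to be the smaller of the two gaps. $\square$

### 3.4 Proof of Theorem 4

Let $L=\lfloor n^{1/(d+1+\alpha)}\rfloor$, and define $r$ and $G$ from $L$ as in the proof of Lemma 6. Consider the two layers
$$G_0=\{\tfrac12\}\times G^{d-1},\qquad G_1=\{\tfrac12+\tfrac r2\}\times G^{d-1}.$$
Give each of their points the mass $\pi=\zeta L^2/n$, where $0<\zeta\le1/2$, and put the remaining mass at the origin. Let
$$\eta(z)=\epsilon\,z^{(1)}\Big(\frac12+\frac r{32d}-z^{(1)}\Big).$$
Then $\eta(0)=0$, $\eta=\epsilon r/(64d)$ on $G_0$, and $\eta\le-\epsilon r/8$ on $G_1$. The two layers have total mass at most $2\zeta L^{-\alpha}$. As for $\eta_0$ above, both models $\frac12\pm\eta$ belong to $\mathcal P(p,\alpha)$ if the constants $\epsilon\le1/100$ and $\zeta$ are small.

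Consider the event that every point of $G_0\cup G_1$ carries between $\zeta L^2/2$ and $2\zeta L^2$ observations. By Chernoff's bound its probability is at least $1-4L^{d-1}e^{-\zeta L^2/8}$, which exceeds $1/2$ for large $n$.

Work on this event and fix $x\in G_0$. Let $U_y$ be the total weight of the observations at $y$, and let $V=\sum_{y\in G_1}U_y$. For $y\in G_0\setminus\{x\}$, define $y'\in G_1$ as follows: move one coordinate in which $y$ differs from $x$ by one grid step towards $x$, and add $r/2$ to the first coordinate. Then
$$\|y'-x\|^2\le\|y-x\|^2-r^2+r^2/4<\|y-x\|^2.$$
Monotonicity and the bounds on the numbers of observations give $U_y\le4U_{y'}$. Each $y'$ arises from at most $2d$ points $y$, so $\sum_{y\in G_0\setminus\{x\}}U_y\le8dV$. Also $U_x\le L\|W\|$. Consequently,
$$\sum_iW_i\,\eta(X_i)\le\frac{\epsilon r}{64d}(U_x+8dV)-\frac{\epsilon r}8V=\frac{\epsilon r}{64d}\,U_x\le\frac{\|W\|}{16}.$$
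Lemma 5 gives $P^\pm(\eta,x)\ge1/96$ for every $x\in G_0$. By (1),
$$\mathcal E^\pm(\eta)\ge c\,\pi L^{d-1}r\ge c\,L^{-1-\alpha}\ge c\,n^{-(1+\alpha)/(1+\alpha+d)}.\qquad\square$$
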